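# PROTECTED COUPLED DECODING: PATH STRATA ARE UNIVERSAL

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A batch of language-model answers can be coordinated without changing the distribution of any single answer. Call a sampler *protected* if, whichever answers turn out to be correct, its batch contains a correct one at least as often as an independent batch does. Stratifying the input of an arithmetic decoder is known to be protected. We prove a converse: every protected sampler is matched by randomized stratification, up to a fixed power of its gain. If the sampler improves the chance of success by $\varepsilon$ under some correctness rule, the strata improve it by at least $\varepsilon^C$. One distribution over strata works for all rules at once, and $C$ depends on neither the batch size nor the model. We also determine when a protected gain is available. Given a prior over correctness rules, one explicit overlap statistic bounds the gain of every protected sampler. When that statistic is large, sorting answers by rules sampled from the prior produces effective strata. As a consequence, there are simple tasks that lattices or token-level couplings solve with certainty, while the gain of every protected sampler tends to zero.

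## 1 INTRODUCTION

Suppose a model answers a question correctly once in $K$ attempts. For large $K$, a batch of $K$ independent attempts contains a correct answer about 63% of the time. This probability, pass@$K$, could reach 100% if the attempts never succeeded together. Coupled decoding tries to recover the difference while leaving each attempt's distribution intact.

The sampler does not know which answers are correct, so coordination carries a risk. Anonymous (2027) shows that lattices and fresh token strata can do worse than independent and identically distributed (IID) sampling. The same paper shows that independent path strata, which draw one point from each of $K$ equal pieces of the decoder's input, never do. This leaves the design question open. Path strata use a very simple form of dependence. Could a more elaborate sampler be equally safe and help on problems where no choice of strata does?

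We show that it cannot, up to a polynomial loss. Any pattern of gains achieved by a protected sampler is achieved, raised to a universal power, by randomized path strata. The competing sampler may know the model and the distribution of tasks, and may correlate all $K$ answers at once.

The proof identifies what a protected gain requires: two plausible sets of correct answers must have a sufficient chance of overlapping substantially. Otherwise, every protected sampler produces a nearly Poisson number of correct answers, as IID does. Unprotected samplers face no such limit. Table 1 compares the three classes.

**Related work.** Arithmetic Sampling introduced structured inputs for arithmetic decoders (Vilnis et al., 2023). QuasiMoTTo compares such samplers with the union bound, the ceiling for all marginal-preserving couplings (Li et al., 2026). The closest work is Anonymous (2027), from which we take the notion of protection and the formula for the gain of path strata. That paper proves that strata suffice for protection; we bound what any other protected sampler can add. Related negative-dependence properties of strata appear in Gnewuch et al. (2019). Protection is a fixed-size analogue of the sub-Poisson void condition of Błaszczyszyn & Yogeshwaran (2013), and we use their thinning argument. Our density bound is a polarization inequality of the kind proved by Harris (1975). It makes the batch *spread* in the sense of Frankston et al. (2021). Predicting a configuration from a subsample is familiar from hypergraph containers (Balogh et al., 2015; Saxton & Thomason, 2015), and peeling to a core from upper-tail estimates (Harel et al., 2022). Our Poisson approximation is related in spirit to transference (Conlon & Gowers, 2016) and mean-field lower tails (Kozma & Samotij, 2023). Those results concern patterns of fixed size, whereas we need polynomial bounds across all orders of interaction and for arbitrarily uneven priors. Our ordering rule is MinHash (Broder, 1997).

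Table 1: Attainable gains over IID. The last column concerns priors with success probability $1/K$ and overlap $\Omega\to0$ (Section 3).

| Samplers | Protection | Matched by randomized strata | Average gain at small overlap |
|---|---|---|---|
| Path strata | Yes | Exactly | Tends to zero |
| All protected samplers | Yes | Up to a fixed power | Tends to zero |
| All marginal-preserving samplers | Not generally | Not generally | Can tend to $1/e$ |

## 2 Protection and its attainable gains

Protection is a family of inequalities and prescribes no construction. Nevertheless, it forces a sampler's gains to be reproducible by strata. We define the two classes and then compare them.

### 2.1 Protected samplers and path strata

A *decoder* partitions $[0,1)$ into finitely many intervals, one per complete answer, with lengths equal to the answers' probabilities. A *success set* $A$ is a union of answer intervals, and $|A|$ denotes its length. A *sampler* $\Pi$ is a joint law of $K\ge2$ code points $U_1,\dots,U_K$, each uniform on $[0,1)$. Each point generates one answer, or *lane*. Write $N(A)$ for the number of lanes in $A$. The gain in pass@$K$ over IID is

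$$\Delta_\Pi(A)=(1-|A|)^K-\mathbb P_\Pi\big(N(A)=0\big).$$

The union bound gives $\Delta_\Pi(A)\le(1-1/K)^K\le 1/e$.

**Definition 1 (Protection).** *A sampler is protected if $\Delta_\Pi(A)\ge0$ for every Borel set $A\subseteq[0,1)$.*

A code-point construction that never hurts, for any decoder and correctness rule, has this property. So does any coupling of one model's answers that never hurts under a randomized grader, which accepts each lane independently with a probability depending on its answer. To see this, place each lane independently and uniformly within its answer's interval.

A *stratification* partitions $[0,1)$ into $K$ sets $I_1,\dots,I_K$ of length $1/K$, each a finite union of intervals. It draws one point independently and uniformly from each set and assigns the points to lanes at random. *Randomized path strata* first draw the partition at random. With $s=|A|$ and $q_j=K|A\cap I_j|$, a stratification has gain

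$$(1-s)^K-\prod_j(1-q_j)\;\ge\;(1-s)^K\Big\{1-\exp\Big(-\tfrac12\sum_j(q_j-s)^2\Big)\Big\}. \tag{1}$$

This follows from the strong concavity of $\log$ on $(0,1]$ (Anonymous, 2027, Proposition 6). In particular, randomized path strata are protected.

### 2.2 Path strata match every protected sampler up to a power

**Theorem 1 (Universality of path strata).** *There is an absolute constant $C$ with the following property. For every $K\ge2$, every decoder and every protected sampler $\Pi$, there are randomized path strata $\Sigma$ with $K$ lanes such that*

$$\Delta_\Sigma(A)\;\ge\;\Delta_\Pi(A)^C\qquad\text{for every success set }A.$$

The same $\Sigma$ serves all success sets and uses no extra generations. By Jensen's inequality, the comparison also holds for gains averaged over any distribution of success sets.

The content of the theorem is its independence of $K$ and the decoder. A protected sampler can have density nearly $e^K$ relative to IID, and its success probability involves correlations of every order. In contrast, the lower bound in Eq. (1) depends only on which *pairs* of answers share a stratum. The next section explains why pairs suffice.

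## 3 Overlap geometry under a prior

By the minimax theorem, it is enough to match $\Pi$ on average under every prior on the sets where its gain exceeds a given level. We show that a protected gain forces those sets to overlap, and that overlap can be converted into strata.

Let $\mu$ be a probability distribution on success sets. Define

$$d(x)=\mu(x\in A),\qquad c(x,y)=\mu(x\in A,\ y\in A),$$

$$\Omega(\mu)=K^2\iint\frac{c(x,y)^2}{\max\{d(x),d(y)\}}\,dx\,dy, \tag{2}$$

with $0/0=0$. If $d\equiv1/K$, then $\Omega=K\,\mathbb E(K|A\cap A'|)^2$ for independent $A,A'\sim\mu$. A uniformly chosen stratum of a fixed partition has $\Omega=1$. Independently scattered correct answers, each of very small mass, have $\Omega\approx1/K$.

### 3.1 Small overlap rules out a protected gain

**Theorem 2 (Overlap bound).** *There are absolute constants $C,c_0>0$ such that the following holds. Let $\lambda\ge1$, and suppose $K|A|\le\lambda$ on the support of $\mu$. Every protected sampler satisfies*

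$$\mathbb E_\mu\Delta_\Pi(A)\;\le\;\mathbb E_\mu\,\mathrm{TV}\big(N(A),\mathrm{Poisson}(K|A|)\big)\;\le\;e^{C\lambda}\,\Omega(\mu)^{c_0}.$$

The restriction on $|A|$ loses little, since a set with $K|A|>\lambda$ has gain below $e^{-\lambda}$. The total-variation bound also covers every bounded reward of the success count.

The proof removes lanes one at a time, as long as a removal barely changes a suitable potential. The remaining lanes form a core. When overlap is small, a random half of the core confines most of the other half to a very small region. Protection makes such predictions unlikely, so the core is small (Appendices A.2 and A.3).

### 3.2 Large overlap gives an effective ordering

Draw $A_1,A_2,\dots$ independently from $\mu$. Sort the answers by the first index $l$ for which they belong to $A_l$, and put answers with $d=0$ last. Lay their intervals along $[0,1)$ in this order and use the usual $K$ equal subintervals as strata.

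**Proposition 1 (Gain from sampled orderings).** *If $K|A|\le\lambda$ on the support of $\mu$ and $K\ge2\lambda$, these randomized strata satisfy*

$$\mathbb E_\mu\Delta_\Sigma(A)\;\ge\;\frac{e^{-2\lambda}}{\lambda+2}\left\{\frac{\Omega(\mu)}{2(\lambda+2)}-\frac{\lambda^2}{K}\right\}.$$

Thus, for bounded $\lambda$ and $K\to\infty$, three conditions are equivalent: some protected sampler has average gain bounded away from zero; $\Omega$ is bounded away from zero; and this explicit ordering has average gain bounded away from zero.

### 3.3 Small gains are also matched

The term $\lambda^2/K$ makes Proposition 1 uninformative for gains below a negative power of $K$. A centered version of the peeling argument covers this range (Appendix A.5).

**Proposition 2 (Small gains).** *For every $C_0$ there is $C_1$ such that the following holds. Let $0<\varepsilon\le1/e$ and $K\le\varepsilon^{-C_0}$. If a protected sampler has gain at least $\varepsilon$ throughout the support of $\mu$, then some randomized path strata have average gain at least $\varepsilon^{C_1}$.*

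Appendix A.6 combines these three results to prove Theorem 1.

## 4 How much can protection cost?

Protection can cost almost the entire gap between IID and the union bound. Both examples below use independent uniform tokens from a finite field $\mathbb F_q$, in a fixed token order. Each lane succeeds with probability $1/K$, so IID pass@$K$ tends to $1-1/e$.

**Corollary 1 (Price of protection).** *There are absolute constants $C,c_0>0$ for which the following hold.*

*(i) Decisive tokens at unknown positions. Answers have $T$ tokens, where $1\le k\le T\le q$ and $K=q^k$. A rule prescribes uniformly random values at $k$ uniformly chosen positions. Some sampler has pass@$K$ equal to one for every rule and preserves next-token laws given all completed rounds. Every protected sampler has average gain at most $C\big(1/q+1/\binom Tk\big)^{c_0}$.*

*(ii) An unknown relation between two tokens. Answers are pairs $(u,v)$ and $K=q$. A rule accepts when $u=av+b$, with $a,b$ independent and uniform. The random-shift lattice has pass@$K$ equal to one for every rule. Every protected sampler has average gain at most $CK^{-c_0}$.*

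Hence no modification of the lattice can make it protected while always retaining a constant fraction of its gain.

## 5 Limitations

The exponent in Theorem 1 is large, and we have not optimized it. The theorem is structural and gives no useful numerical comparison at a batch size such as eight. We do not know whether a constant-factor comparison holds.

The strata depend on the competing sampler or on a prior. They may group answers with different prefixes, so we claim neither efficient token-by-token generation nor preservation of next-token laws given the batch history. Definition 1 does not cover every coupling that is safe only for the deterministic rules of one fixed decoder. We report no experiments, and whether real tasks have small overlap is an empirical question.

## 6 Conclusion

Path strata were known to be one way of avoiding harm to pass@$K$. Up to a fixed power, they deliver every gain available to any sampler with that guarantee. Whether a substantial protected gain exists is decided by the overlap of plausible success sets. When overlap is small, a substantial gain requires accepting a loss under some other rule.

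## A Proofs

We first show that protection limits how well some lanes can predict others. We then prove Theorem 2, the two propositions, and finally Theorem 1 and the corollary.

Throughout, the sampler is protected and $\nu$ is $K$ times Lebesgue measure. A *region* is a union of answer intervals. Let $Y$ be the set of $K$ lanes and $Y_B$ the lanes in $B$. A lane used as the argument of a function stands for its code point, and $u(Y)=\sum_{y\in Y}u(y)$. We write $S-y$ for $S\setminus\{y\}$.

### A.1 Consequences of protection

Let $\sum^{\ne}$ denote summation over ordered $j$-tuples of distinct lanes.

**Lemma 1 (Moment bounds).** *Let $0\le j\le K$ and $z\ge1$. Let $B$ be a Borel set, and let $\Phi\ge0$, $f\ge0$ and $g$ be real Borel functions, with $f,g$ bounded. Then*

$$\mathbb E\sum\nolimits^{\ne}\Phi(y_1,\dots,y_j)\prod_{y\notin\{y_1,\dots,y_j\}}f(y)\le e^j\Big(\int_0^1 f\Big)^{K-j}\int\Phi\,d\nu^j, \tag{3}$$

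$$\mathbb E\Big[z^{N(B)}\sum\nolimits^{\ne}\Phi(y_1,\dots,y_j)\Big]\le(ez)^je^{e(z-1)\nu(B)}\int\Phi\,d\nu^j, \tag{4}$$

$$\operatorname{Var}g(Y)\le\int g^2\,d\nu. \tag{5}$$

*Proof.* First take $j=0$ and a dyadic step function $0\le f\le1$. Form a random set $F$ by keeping each interval of a fine dyadic partition independently with probability $f$. Given the lanes, all lie in $F$ with probability at least $\prod_yf(y)$. Protection gives $\mathbb E\prod_y f(y)\le\mathbb E|F|^K$, which tends to $(\int f)^K$ as the partition is refined. Scaling and $L^1$ approximation, using the uniform marginals, extend this to all bounded $f\ge0$.

For intervals $B_1,\dots,B_j$, apply this case to $(K-j)f/\int f+\sum_l\mathbf 1_{B_l}/|B_l|$, whose integral is $K$. We may assume $\int f>0$. Expand the product and keep only the terms using each indicator exactly once. This gives Eq. (3) for $\Phi=\mathbf 1_{B_1\times\dots\times B_j}$, with constant $(K/(K-j))^{K-j}\le e^j$, read as $1$ when $j=K$. Domination of measures on boxes extends to all $\Phi\ge0$.

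For Eq. (4), bound $z^{N(B)}$ by $z^j\prod(1+(z-1)\mathbf 1_B(y))$, with the product over the other lanes. Expand and apply Eq. (3) with $f=1$. For Eq. (5), the two sides of $\mathbb Ee^{tg(Y)}\le(\int e^{tg})^K$ agree to first order at $t=0$; compare their second derivatives. □

**Lemma 2 (A few lanes cannot steer many).** *Let $F,X$ be disjoint regions. Let $u$ be a real function supported on $X$, with $|u|\le1$, chosen using only the answers of $Y_F$. For $0<t\le1$,*

$$\Big|\mathbb E\Big[u(Y)-\int u\,d\nu\Big]\Big|\le t\,\nu(X)+e^2\nu(F)/t.$$

*Proof.* Decompose according to the number $j$ of lanes in $F$ and their answers. This fixes $u$. Apply Eq. (3) with $f=e^{tu}\mathbf 1_{F^c}$. Since $\int f\le\exp(t\int u+t^2|X|)$, we have $e^{-t\int u\,d\nu}(\int f)^{K-j}\le e^{j+t^2\nu(X)}$. Therefore

$$\mathbb Ee^{t(u(Y)-\int u\,d\nu)}\le e^{t^2\nu(X)}\sum_j\frac{(e^2\nu(F))^j}{j!}.$$

Use Jensen's inequality, and repeat with $-u$. □

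**Lemma 3 (Few lanes can be located).** *Let $F,R$ be disjoint regions. Let $B(T)\subseteq R$ be a region determined by the answers of $Y_F$ and of $T\subseteq Y_R$. Write $k(T)$ for the number of lanes outside $T$ that lie in $B(T)$. For $0<\alpha\le1/e$,*

$$\mathbb E\max_{T\subseteq Y_R}\big\{2k(T)-|T|-e\alpha^{-2}\nu(B(T))\big\}\le e\nu(F)+e\alpha\nu(R).$$

*Proof.* Put $W=\sum_T\alpha^{|T|-2k(T)}\exp\{-e\alpha^{-2}\nu(B(T))\}$. Expand $\alpha^{-2k(T)}=\sum_U(\alpha^{-2}-1)^{|U|}$ over subsets $U$ of the $k(T)$ located lanes. Increase $W$ by summing over all subsets of $Y_F$ in place of $Y_F$ itself. Equation (3) with $f=1$ gives

$$\mathbb EW\le\sum_{j,t}\frac{e^{j+t}\alpha^t}{j!\,t!}\int_{F^j\times R^t}e^{-e\alpha^{-2}\nu(B)}\sum_l\frac{(e\alpha^{-2}\nu(B))^l}{l!}\,d\nu^{j+t}\le e^{e\nu(F)+e\alpha\nu(R)}.$$

Because $\log(1/\alpha)\ge1$, the maximum in the statement is at most $\log W/\log(1/\alpha)$. Jensen's inequality finishes the proof. □

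### A.2 Reduction of Theorem 2 to one window

The prior may make some answers far more likely to be correct than others. We therefore add answers in decreasing order of $d$. Lanes with much larger $d$ are few and are treated as side information.

The first inequality in Theorem 2 follows from $(1-|A|)^K\le e^{-K|A|}$. For the second, write $a\lesssim b$ when $a\le e^{C\lambda}b$ for an absolute constant $C$. Set $\delta=\Omega^{1/168}$. We may assume $0<\delta\le1/2$, since the other cases are trivial.

**Levels and windows.** Let $\ell=\lceil12\log_2(1/\delta)\rceil$. For $i\ge0$, put $\omega_i=2^{-i}$ and

$$X_i=\{\omega_i/2<d\le\omega_i\},\qquad R_i=\bigcup_{i-\ell<j\le i}X_j,\qquad F_i=\bigcup_{j\le i-\ell}X_j.$$

Since $\int d\,d\nu\le\lambda$, summing geometric series gives

$$\sum_i\omega_i\nu(R_i)\le4\lambda,\qquad\sum_i\omega_i\nu(F_i)\le4\lambda2^{-\ell}\le4\lambda\delta^{12}. \tag{6}$$

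Call $A$ *thick at $i$* if $\nu(A\cap R_i)>\delta$, and *thin* otherwise. Let $m_i$ be the $\mu$-mass of thick sets. Each point lies in at most $\ell$ windows, so $\sum_im_i\le\ell\lambda/\delta\lesssim\delta^{-2}$.

Let $\kappa_i=\omega_i^{-1}\iint_{R_i^2}c^2\,d\nu^2$. For fixed $x,y$, the sum of $\omega_i^{-1}$ over windows containing both points is at most $2^\ell/\max\{d(x),d(y)\}$. Hence $\sum_i\kappa_i\le2^\ell\Omega\le2\delta^{156}$. Define

$$M_i=m_i+\omega_i\nu(R_i)+\delta^{-12}\omega_i\nu(F_i)+\delta^{-156}\kappa_i,\qquad\text{so that}\quad\sum_iM_i\lesssim\delta^{-2}. \tag{7}$$

**Telescoping.** Fix a purely imaginary $\zeta$ with $|\zeta|\le1$ and deterministic phases $\sigma(A)$. Put $Z(B)=(1-\zeta)^{N(B)}e^{\zeta\nu(B)}$, which is multiplicative over disjoint sets. With $\theta_i(A)=\sigma(A)Z(A\cap F_i)$,

$$\sigma(A)(Z(A)-1)=\sum_iD_i(A),\qquad D_i(A)=\theta_i(A)\big\{Z(A\cap R_i)-Z(A\cap R_i\setminus X_i)\big\}. \tag{8}$$

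**Thin sets.** Write $k,a$ for the lane count and $\nu$-measure of $A\cap X_i$. Write $k',a'$ for those of $A\cap R_i\setminus X_i$. Expanding the two factors of $Z$ to first order gives

$$|D_i+\zeta\theta_i(k-a)|\le2^{N(A)}\big\{k(k-1)+ka+a^2+(k'+a')(k+a)\big\}.$$

By Eq. (4), the right side has expectation $\lesssim a(a+a')\le\delta a$ when $A$ is thin. Replacing $\theta_i$ in the linear term by $\theta_i'=\theta_i\mathbf 1\{|\theta_i|\le1/\delta\}$ costs at most $\delta\,\mathbb E[|\theta_i|^2(k+a)]\lesssim\delta a$. Summed over $i$ and averaged over $\mu$, these errors are $\lesssim\delta$.

For the remaining linear term, apply Lemma 2 with $t=\delta^2$ to the real and imaginary parts of

$$u(x)=\frac{\delta}{\omega_i}\mathbf 1_{X_i}(x)\int_{\rm thin}\theta_i'(A)\mathbf 1_A(x)\,d\mu.$$

Here $|u|\le1$ because $d\le\omega_i$ on $X_i$. By Eq. (6), the resulting total is at most

$$2\sum_i\frac{\omega_i}{\delta}\big\{\delta^2\nu(X_i)+e^2\delta^{-2}\nu(F_i)\big\}\lesssim\delta.$$

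**Thick sets.** Appendix A.3 proves the following estimate.

**Lemma 4 (One window).** *For every $i$, $\;\mathbb E\big|\int_{\rm thick}D_i\,d\mu\big|\lesssim\delta^3M_i$.*

By Eq. (7), thick sets also contribute $\lesssim\delta$. Choosing the phases in Eq. (8) gives $\mathbb E_\mu|\mathbb EZ(A)-1|\lesssim\delta$.

**From generating functions to counts.** Let $P_A(z)=\mathbb Ez^{N(A)}-e^{(z-1)\nu(A)}$. Since $|e^{\zeta\nu(A)}|=1$, we have shown $\mathbb E_\mu|P_A(z)|\lesssim\delta$ on the segment $\{\operatorname{Re}z=1,\ |\operatorname{Im}z|\le1\}$. Equation (4) gives $\mathbb E_\mu|P_A(z)|\lesssim1$ for $|z|\le4$.

We use the two-constants theorem (Ransford, 1995). If an entire function is bounded by $M$ on this disc and by $M\delta$ on the segment, then its modulus at $z$ is at most $M\delta^{h(z)}$. Here $h(z)$ is the harmonic measure of the segment in the slit disc. On $|z|=2$, it exceeds an absolute constant $c_1>0$.

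Apply this to $\mathbb E_\mu[\sigma(A)P_A(z)]$, with phases chosen for a given point of that circle. We obtain $\mathbb E_\mu|P_A(z)|\lesssim\delta^{c_1}$ on $|z|=2$. By Cauchy's formula, the $k$th coefficient of $P_A$ has $\mu$-average modulus $\lesssim2^{-k}\delta^{c_1}$. Summing over $k$ proves Theorem 2 with $c_0=c_1/168$. □

### A.3 Proof of the window estimate

Drop the index $i$ and put $n=\nu(R)$. Let $\mu'$ be the restriction of $\mu$ to thick sets, with total mass $m$. Write $\|\cdot\|$ for the $L^2(\mu')$ norm and $\langle v,v'\rangle=\int vv'\,d\mu'$. Regard $N=N(A)$ as a function of $A$. Equation (4) gives $\mathbb E\int z^N d\mu'\lesssim m$ for every absolute constant $z\ge1$. Set

$$\beta=\delta^3,\qquad\alpha=\delta^{12},\qquad\tau=\delta^{42}.$$

By Eq. (7), $m\le M$, $\omega n\le M$, $\omega\nu(F)\le\delta^{12}M$ and $\kappa\le\delta^{156}M$.

**Step 1: spectral splitting.** For $x\in R$, let $h_x(A)=\mathbf 1_A(x)$. The positive semidefinite operator $\mathcal Cv=\int_R\langle v,h_x\rangle h_x\,d\nu$ satisfies

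$$\operatorname{tr}\mathcal C^2=\iint\nu(A\cap A'\cap R)^2\,d\mu'd\mu'=\iint_{R^2}\langle h_x,h_y\rangle^2d\nu^2\le\omega\kappa. \tag{9}$$

Let $Q$ be the real orthogonal projection onto its eigenspaces with eigenvalue above $\tau\omega$. Put $g_x=Qh_x$ and $r_x=h_x-g_x$. Then

$$\operatorname{rank}Q\le\frac{\kappa}{\tau^2\omega},\qquad\int_R\|g_x\|^2d\nu\le\frac\kappa\tau,\qquad\int_R|\langle v,r_x\rangle|^2d\nu\le\tau\omega\|v\|^2. \tag{10}$$

We have $\sum_{y\in Y_R}|\langle v,h_y\rangle|\le\int|v|N\,d\mu'$. Applying this to $Qv$ and $v-Qv$ gives

$$\sum_{y\in Y_R}|\langle v,g_y\rangle|\le\|v\|\|N\|,\qquad\sum_{y\in Y_R}|\langle v,r_y\rangle|\le\|v\|\|N\|. \tag{11}$$

Define $V=\sum_{y\in Y_R}g_y^2$ and $\Lambda=\sum_{y\in Y_R}\int3^N(h_y+|g_y|)|g_y|\,d\mu'$. Then $\Lambda\le\int3^N(\sqrt{NV}+V)\,d\mu'$. Equations (4) and (10) give

$$\mathbb E\int9^NV\,d\mu'\lesssim\kappa/\tau\le\delta^{114}M,\qquad\mathbb E\Lambda\lesssim\delta^{57}M. \tag{12}$$

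**Step 2: the potential.** For $S\subseteq Y_R$, put $h_S=\sum_{y\in S}h_y$ and $g_S=Qh_S$. Define

$$w(S)=\theta(1-\zeta)^{h_S}e^{\zeta g_S},\qquad\widehat w(S)=\theta(1-2\zeta)^{h_S}e^{2\zeta g_S},$$

$$\Psi(S)=\int\{w(S)-w(S\setminus Y_X)\}\,d\mu'.$$

Both weights have modulus at most $3^N$, because $\zeta$ is imaginary.

Let $R'$ be $R$ or $R\setminus X$. Then

$$|w(Y_{R'})-\theta Z(A\cap R')|\le3^N\Big|g_{Y_{R'}}-\int_{R'}h_x\,d\nu\Big|.$$

Equations (5) and (10) give $\mathbb E\|g_{Y_{R'}}-\int_{R'}g_x\,d\nu\|^2\le\kappa/\tau$ and $\|\int_{R'}r_x\,d\nu\|^2\le\tau\omega n$. By Cauchy–Schwarz,

$$\mathbb E\Big|\Psi(Y_R)-\int D\,d\mu'\Big|\lesssim\delta^{21}M. \tag{13}$$

**Step 3: peeling.** Start with $S=Y_R$. Call $y\in S$ *removable* if

$$|\langle w(S'-y),r_y\rangle|\le\beta\omega\quad\text{for each }S'\in\{S,\ S\setminus Y_X\}\text{ containing }y.$$

Delete removable lanes one at a time, by a fixed rule, until none remains. Call the result $S_*$, the *core*. Since

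$$|(1-\zeta h_y)e^{\zeta g_y}-1+\zeta r_y|\le(h_y+|g_y|)|g_y|,$$

summing over deletions gives

$$\mathbb E|\Psi(Y_R)-\Psi(S_*)|\le2\beta\omega n+2\mathbb E\Lambda\lesssim\delta^3M. \tag{14}$$

**Step 4: prediction from a random half.** Let $S\subseteq Y_R$ depend arbitrarily on the answers, and let $T$ be a uniformly random subset of $S$. We claim that

$$\mathbb E\sum_{y\in S\setminus T}|\langle\widehat w(T)-w(S-y),r_y\rangle|\lesssim\delta^{15}M. \tag{15}$$

Condition on $Y$. Put $\xi=\theta e^{\zeta g_S}$ and $H=(1-2\zeta)^{h_T}$. The mean of $H$ is $\bar H=(1-\zeta)^{h_S}$. Its mean given $y\notin T$ is $H_y=(1-\zeta)^{h_{S-y}}$. The pairing in Eq. (15) equals

$$\langle\widehat w(T)-\xi H,r_y\rangle+\langle\xi(H-H_y),h_y\rangle-\langle\xi(H-\bar H),g_y\rangle$$

plus the two terms $\langle\xi H_y-w(S-y),r_y\rangle$ and $-\langle\xi(\bar H-H_y),g_y\rangle$. Each of these last two has absolute sum over $y$ at most $\Lambda$. We bound the other three in order.

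*First term.* We have $|\widehat w(T)-\xi H|\le3^N|2g_T-g_S|$ and $\mathbb E_T(2g_T-g_S)^2\le V$. By Eqs. (11) and (12), its total contribution is $\lesssim\delta^{57}M$.

*Second term.* Given $y\notin T$, this term is centered. The variables $H(A)$ and $H(A')$ are then independent unless $A\cap A'$ contains a lane of $S-y$. Write $k=N(A\cap A'\cap R)$. The conditional variances, summed over $y$, are at most

$$\iint3^{N(A)+N(A')}k(k-1)\,d\mu'd\mu'.$$

By Eq. (4) with $B=A\cup A'$, and by Eq. (9), this has expectation $\lesssim\omega\kappa$. Cauchy–Schwarz bounds the total contribution by $\lesssim\sqrt{n\omega\kappa}\le\delta^{78}M$.

*Third term.* Its absolute sum over $y$ is at most $\|Q(\xi(H-\bar H))\|\,\|N\|$. Let $\Gamma$ be the covariance operator of $\xi H$ under the choice of $T$. Then

$$\mathbb E_T\|Q(\xi(H-\bar H))\|^2=\operatorname{tr}(Q\Gamma)\le\sqrt{\operatorname{rank}Q}\;\|\Gamma\|_{\rm HS}.$$

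The kernel of $\Gamma$ is bounded by $3^{N(A)+N(A')}$ and vanishes when $k=0$. Since $d\le2^\ell\omega$ on $R$, Eq. (4) gives

$$\mathbb E\|\Gamma\|_{\rm HS}^2\lesssim\iint\nu(A\cap A'\cap R)\,d\mu'd\mu'\le2^\ell\omega\lambda m.$$

The total contribution is therefore $\lesssim m^{3/4}(2^\ell\kappa/\tau^2)^{1/4}\lesssim\delta^{15}M$. This proves Eq. (15).

**Step 5: the core is small.** Define

$$B(T)=\Big\{x\in R:\ \max\big(|\langle\widehat w(T),r_x\rangle|,\ |\langle\widehat w(T\setminus Y_X),r_x\rangle|\big)>\beta\omega/2\Big\}.$$

This region depends only on the answers of $T$ and $Y_F$. Equation (10) gives $\omega\nu(B(T))\le8\tau\beta^{-2}\|3^N\|^2$.

Let $T$ be a uniformly random subset of $S_*$. Let $b$ count the lanes of $S_*\setminus T$ outside $B(T)$. No such lane is removable, so each has prediction error above $\beta\omega/2$ for $S_*$ or for $S_*\setminus Y_X$. Applying Eq. (15) to both sets gives $\omega\mathbb Eb\lesssim\delta^{12}M$.

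In Lemma 3, we have $k(T)\ge|S_*|-|T|-b$ and $\mathbb E|T|=\mathbb E|S_*|/2$. Consequently,

$$\tfrac12\omega\,\mathbb E|S_*|\le2\omega\mathbb Eb+e\alpha^{-2}\omega\,\mathbb E\nu(B(T))+e\omega\nu(F)+e\alpha\omega n\lesssim\delta^{12}M. \tag{16}$$

**Step 6: a small core has small potential.** Let $S_0=S_*\cap Y_X$. The definition of $\Psi$ gives

$$|\Psi(S_*)|\le\int3^N(h_{S_0}+|g_{S_0}|)\,d\mu'\le2\|3^N\|\,\|h_{S_0}\|.$$

Because $d\le\omega$ on $X$, we have $\int h_{S_0}d\mu'\le\omega|S_*|$. Thus $\|h_{S_0}\|^4\le\omega|S_*|\int N^3d\mu'$. Hölder's inequality and Eq. (16) yield

$$\mathbb E|\Psi(S_*)|\lesssim m^{3/4}(\omega\mathbb E|S_*|)^{1/4}\lesssim\delta^3M.$$

Together with Eqs. (13) and (14), this proves Lemma 4. □

### A.4 The sampled ordering

*Proof of Proposition 1.* Let $B_l=A_l\setminus\bigcup_{j<l}A_j$. Two points lie in the same block exactly when the first sampled set containing either contains both. This has probability

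$$\frac{c(x,y)}{d(x)+d(y)-c(x,y)}\ge\frac{c(x,y)}{2\max\{d(x),d(y)\}}.$$

For an independent $A\sim\mu$, it follows that $\mathbb E\sum_l\nu(A\cap B_l)^2\ge\Omega/2$.

After sorting, each block is an interval of length at most $\lambda/K$ and meets at most $\lambda+2$ strata. By Cauchy–Schwarz,

$$\sum_jq_j^2\ge\sum_{l,j}\nu(A\cap B_l\cap I_j)^2\ge\frac1{\lambda+2}\sum_l\nu(A\cap B_l)^2.$$

Put $v=\sum_j(q_j-s)^2=\sum_jq_j^2-Ks^2$. Then $0\le v\le\lambda$, so $1-e^{-v/2}\ge v/(\lambda+2)$. Also $Ks^2\le\lambda^2/K$, and $(1-s)^K\ge e^{-2\lambda}$ because $s\le1/2$. Substitute into Eq. (1) and average. □

### A.5 Small gains

Here we may lose powers of $K$, but we must center the success sets. A subsample no longer predicts a lane's effect accurately. It does predict a suitably chosen higher derivative of that effect.

*Proof of Proposition 2.* Put $\lambda=\log(1/\varepsilon)$. Every $A$ in the support of $\mu$, with $s=|A|$, satisfies $(1-s)^K\ge\varepsilon$ and hence $Ks\le\lambda$. For independent $A,A'\sim\mu$, with $s'=|A'|$, define

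$$\varphi_x(A)=\frac{\mathbf 1_A(x)-s}{1-s},\qquad\gamma=\int_0^1\varphi_x(A)\varphi_x(A')\,dx=\frac{|A\cap A'|-ss'}{(1-s)(1-s')},\qquad\eta^2=\mathbb E\gamma^2.$$

Inner products are now in $L^2(\mu)$. The operator with kernel $\gamma$ has Hilbert–Schmidt norm $\eta$, so

$$\int_0^1\langle v,\varphi_x\rangle^2dx\le\eta\|v\|^2. \tag{17}$$

**The strata.** Draw $A'\sim\mu$. Consider the two densities $1\pm(\mathbf 1_{A'}-s')$ and $K-2$ copies of the density $1$. Split every answer's interval among $K$ strata in proportion to these densities. The gain on $A$ is

$$(1-s)^{K-2}(|A\cap A'|-ss')^2\ge\varepsilon^2\gamma^2.$$

It therefore suffices to prove $\eta>\varepsilon^{C_3}$ for some $C_3$ depending only on $C_0$. Suppose instead that $\eta\le\varepsilon^{C_3}$. We choose $C_2$ large in terms of $C_0$, and then $C_3$ large in terms of $C_2$.

**A nonempty core.** Put $\beta=\varepsilon/(4K)$ and $\Psi(S)=\int\prod_{x\in S}(1-\varphi_x)\,d\mu\ge0$. Then $\Psi(\varnothing)=1$ and $\mathbb E\Psi(Y)\le1-\varepsilon$. For $y\in S$ and $J\subseteq S-y$, define

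$$G_J=\int\varphi_y\prod_{x\in J}\varphi_x\prod_{x\in(S-y)\setminus J}(1-\varphi_x)\,d\mu.$$

In particular, $G_\varnothing=\Psi(S-y)-\Psi(S)$. Starting from $Y$, repeatedly delete a lane with $|G_\varnothing|\le\beta$, and let $S$ be the final set. If $S$ is empty, then $\Psi(Y)\ge1-\varepsilon/4$. Markov's inequality gives $\mathbb P(S\ne\varnothing)\ge3\varepsilon/4$.

**High derivatives are small.** Let $L=C_2\lambda$. Let $r$ be the largest integer in $[1,K]$ with $(eK/r)^r\le e^L$; it exists for large $C_2$. Put

$$W=\sum_{J\subseteq Y,\ |J|>r}e^{|J|}\Big(\int\prod_{x\in J}|\varphi_x|\,d\mu\Big)^2.$$

If $r=K$, then $W=0$. Otherwise $K>L\ge2\lambda$, so $s\le1/2$ and $|\varphi_x|\le\min\{1,\mathbf 1_A(x)+2s\}$. Hence

$$K\int_0^1|\varphi_x(A)\varphi_x(A')|\,dx\le9\lambda^2/K+K|\gamma|,\qquad K|\gamma|\le2\lambda.$$

For $r<l\le K$, maximality of $r$ gives $K^{-l}\le e^{-L}e^l/l!$. Equation (3) now yields

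$$\mathbb EW\le\sum_{l=r+1}^K\frac{e^{2l}}{l!}\big\{(18\lambda^2/K)^l+(4\lambda)^lK\eta\big\}\le e^{C\lambda}(e^{-L}+K\eta),$$

where $C$ is absolute and we used $\sum_l a^l/l!^2\le e^{2\sqrt a}$. Our choice of constants makes this at most $\beta^2\varepsilon^3/4$.

Thus, with probability at least $\varepsilon/2$, we have $S\ne\varnothing$ and $W\le\beta^2\varepsilon^2$. Fix such an outcome. When $r<K$, we have $|G_J|\le\varepsilon^{-1}\int\prod_{x\in J}|\varphi_x|\,d\mu$. In either case, every $y\in S$ satisfies

$$|G_\varnothing|>\beta,\qquad\sum_{|J|>r}e^{|J|}G_J^2\le\beta^2. \tag{18}$$

**A stable derivative.** Fix $y\in S$. Put

$$a_l=\sum_{|J|=l}G_J^2,\qquad V_J=\sum_{J'\supseteq J}r^{-|J'\setminus J|}G_{J'}^2.$$

Choose $j\in\{0,\dots,r\}$ maximizing $j!\,r^{-j}a_j$. The maximum exceeds $\beta^2$. Then

$$\sum_{|J|=j}V_J=\sum_{l\ge j}\binom ljr^{j-l}a_l\le\sum_{l=j}^r\frac{a_j}{(l-j)!}+\frac{r^j}{j!}\sum_{l>r}e^la_l\le4a_j.$$

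We used $l^jr^{-l}\le(l/r)^r\le e^l$ for $l>r$, followed by Eq. (18). Sets with $V_J>8G_J^2$ therefore carry at most half of $a_j$. There are at most $K^j/j!$ sets of size $j$, so some $J=J(y)$ satisfies

$$|J|\le r,\qquad V_J\le8G_J^2,\qquad G_J^2\ge\tfrac12\beta^2(r/K)^j\ge\tfrac12\beta^2e^{-L}. \tag{19}$$

**Locating core lanes.** For $J\subseteq T\subseteq Y$ and $p=r/(r+1)$, let

$$v_{T,J}=\prod_{x\in J}\varphi_x\prod_{x\in T\setminus J}(1-\varphi_x/p).$$

Each factor has modulus at most $(1-s)^{-2}$, so $|v_{T,J}|\le\varepsilon^{-2}$. Let $B(T)$ consist of all $x$ such that $|\langle v_{T,J},\varphi_x\rangle|\ge\beta e^{-L/2}/3$ for some $J\subseteq T$ with $|J|\le r$. This region depends only on the answers of $T$. There are at most $(eK/r)^r\le e^L$ choices of $J$. By Eq. (17),

$$|B(T)|\le b:=9e^{2L}\eta\,\varepsilon^{-4}\beta^{-2}.$$

Form $T$ by keeping each lane of $S$ independently with probability $p$. For $y\in S$, the event $\{y\notin T,\ J(y)\subseteq T\}$ has probability at least $1/(2er)$. On this event, with $J=J(y)$,

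$$\langle v_{T,J},\varphi_y\rangle=\sum_{J'\supseteq J}G_{J'}\prod_{x\in J'\setminus J}\big(1-\mathbf 1\{x\in T\}/p\big).$$

The factors in the last product are independent and centered, with variance $1/r$. The sum thus has conditional mean $G_J$ and second moment $V_J$. By Eq. (19) and the Paley–Zygmund inequality, its modulus is at least $|G_J|/2$ with conditional probability at least $1/32$. In that case $y\in B(T)$.

Each $y\in S$ is therefore outside $T$ and inside $B(T)$ with probability at least $1/(200r)$. Hence some $T$ has $k\ge1$ further lanes in $B(T)$, with $|T|\le200rk$.

**Contradiction.** We have shown that such a configuration exists with probability at least $\varepsilon/2$. By Eq. (3), the expected number of them is at most

$$\sum_{k\ge1}(eKb)^k\sum_{t\le200rk}\frac{(eK)^t}{t!}\le\sum_{k\ge1}(eKb)^k(K/r)^{200rk}e^{er}\le\sum_{k\ge1}\big(eKb\,e^{200L}\big)^k.$$

For large $C_3$, this is below $\varepsilon/2$, a contradiction. □

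### A.6 Universality and the price of protection

*Proof of Theorem 1.* Fix an integer $k\ge1$, and put $\varepsilon=e^{-k}$ and $\lambda=k$. Let $\mathcal A_k$ be the finite family of success sets with $\Delta_\Pi(A)\ge\varepsilon$. Each satisfies $K|A|\le\lambda$.

Let $\mu$ be any prior on $\mathcal A_k$. Theorem 2 gives $\Omega(\mu)\ge\varepsilon^{C'}$ for an absolute constant $C'$. If $K\ge\varepsilon^{-C'-6}$, Proposition 1 gives randomized strata with average gain at least $\varepsilon^{C'+8}$; here we use $\max\{\lambda+2,\lambda^2\}\le\varepsilon^{-2}$. Otherwise Proposition 2 applies with $C_0=C'+6$. In both cases the average gain is at least $\varepsilon^{C''}$, with $C''$ absolute.

The gains of a stratification depend continuously on the finitely many masses that answers place in strata. The gain vectors of randomized strata therefore form a compact convex set. The minimax theorem gives randomized strata $\Sigma_k$ with gain at least $e^{-kC''}$ on every set in $\mathcal A_k$. If $\mathcal A_k$ is empty, choose $\Sigma_k$ arbitrarily.

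Let $\Sigma=\sum_{k\ge1}2^{-k}\Sigma_k$. Every component has nonnegative gain on every set. If $\Delta=\Delta_\Pi(A)>0$, take $k=\lceil\log(1/\Delta)\rceil$. Then $A\in\mathcal A_k$, and $e^{-k}\ge\Delta^2$ because $\Delta\le1/e$. Thus

$$\Delta_\Sigma(A)\ge2^{-k}e^{-kC''}\ge\Delta^{2(C''+1)}.\qquad\square$$

*Proof of Corollary 1.* In both examples, $d\equiv1/K$ and $\lambda=1$, so $\Omega=K^3\,\mathbb E|A\cap A'|^2$.

(i) We use the polynomial orthogonal array of Bush (1952). Index lanes by polynomials $P$ of degree below $k$, and fix distinct $x_1,\dots,x_T\in\mathbb F_q$. At round $t$, lane $P$ emits $P(x_t)+z_t$, where $z_t$ is a fresh uniform shift shared by all lanes. Each token is uniform given all earlier rounds. By interpolation, exactly one lane satisfies any given rule.

If two rules share $j$ positions, they are compatible with probability $q^{-j}$, and then $|A\cap A'|=q^{j-2k}$. Hence $\Omega=\mathbb Eq^{j-k}\le1/q+1/\binom Tk$. Apply Theorem 2.

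(ii) Points spaced by $1/q$ decode to all $q$ first tokens and a common second token $v$. Exactly one of them has $u=av+b$. Two rules coincide with probability $K^{-2}$, and distinct rules share at most one answer, of mass $K^{-2}$. Hence $\Omega\le2/K$, and Theorem 2 applies. □
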